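# The Price of Impure Training Data: A Sharp Exchange Law Between Supervised and Unsupervised Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patrone, Binder, Forconi, Moormann, and Kearsley showed that optimal classifiers can be built from unlabeled populations with different prevalences when the distributions are known exactly. They anticipated slower convergence when the data are finite. We determine how much slower it can be, with no assumption on the class distributions or the learning algorithm. When the prevalences are known, every supervised learner trained on $n$ pure samples per class can be replaced by one that sees only $s$ samples per impure population. On every distribution, the expected error increases by at most order $n/s$, up to logarithms. This order cannot be improved in general, and the existing model-independent technique gives only $\sqrt{n/s}$. We deduce that any model learnable from pure data at rate $n^{-\gamma}$ is learnable from impure data with exponent $\max\{\gamma/(1+\gamma),\gamma/2\}$. For two equally weighted classes and unknown prevalences, the exponent is $\min\{\gamma/(1+\gamma),1/2\}$, with no identifiability assumption. Both exponents are sharp for every $\gamma>0$.

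## 1. Appeal to the Reader

Diagnosticians often lack samples whose true class is known. What they have instead are several populations in which a condition is more or less common. Patrone et al. [1] argued that such populations can stand in for labeled data, much as a linearly independent set can stand in for an orthogonal one.

This manuscript asks what the substitution costs when samples are finite. We want an answer that covers any classification method, including one tailored to a particular assay and lacking a general theory. The method is therefore treated as a black box. The reader needs elementary probability, convexity, and the minimax theorem, but no background in serology.

## 2. Introduction: Motivation and Key Questions

Training data are *pure* if the class of each sample is known. They are *impure* if we know only which mixed population each sample came from. A laboratory restricted to impure data faces two questions:

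- **Q.I** How many impure samples do the work of $n$ pure ones?
- **Q.II** If pure data yield a certain rate of convergence to the optimal error, what rate is guaranteed with impure data?

The analysis of Ref. [1] primarily concerns exact distributions and leaves convergence open. Question Q.I was also posed, for noisy labels, by van Rooyen and Williamson [2]. Answers are known for empirical risk minimization [2, 3] and for particular algorithms and smoothness classes [4, 5]. To our knowledge, the strongest technique that applies to an arbitrary learner is that of Hopkins et al. [6]: train on every possible labeling of a small sample, and then validate the resulting classifiers. Adapted to impure data, this compares $e^{\mathcal O(n)}$ classifiers and loses order $\sqrt{n/s}$ in error.

Our goal is to answer both questions sharply. For Q.I, we prove that the loss is only of order $n/s$, up to logarithms (Theorem 4.2). For Q.II, a supervised rate $n^{-\gamma}$ yields the following worst-case exponents in $s$ (Theorem 4.12). The last row refers to two equally weighted classes.

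| | $0<\gamma\le 1$ | $\gamma\ge 1$ |
|---|---|---|
| Prevalences known | $\gamma/(1+\gamma)$ | $\gamma/2$ |
| Prevalences unknown | $\gamma/(1+\gamma)$ | $1/2$ |

For comparison, a loss of $\sqrt{n/s}$ yields only the exponent $\gamma/(1+2\gamma)$.

The main difficulty is that a true label can be far more informative than an impure one when it records a rare event. The key idea is to examine pairs of samples in both directions. Suppose that a rare label on one sample helps to classify a second. Then the impure label of the second must change the probability of that rare event by a noticeable relative amount. A convex potential with logarithmic range limits how often this can happen.

Section 3 fixes the setting. Section 4 proves the upper and lower bounds. Section 5 discusses earlier work and limitations.

## 3. Mathematical Setting

### 3.1. Notation

- Measurements $\mathbf r$ lie in a measurable space $\Gamma$.
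- There are $m\ge2$ classes, with distributions $\mathbf P=(P_1,\dots,P_m)$.
- $\Sigma$ is the set of probability vectors in $\mathbb R^m$, and $e_k$ is its $k$th vertex.
- The vector $q\in\Sigma$ is the given prevalence of the test population.
- For $m=2$ we follow Ref. [1]. The class distributions are $P$ (positive) and $N$ (negative), and $q$ is the weight of $P$. The training populations are $Q_j=\alpha_jP+(1-\alpha_j)N$ for $j\in\{l,h\}$, and $\Delta=\alpha_h-\alpha_l>0$.
- $\mathbb I$ is the indicator function, and logarithms are natural.

### 3.2. Key Assumption

The training populations are **linearly independent**. That is, $Q_i=\sum_j\mathcal A_{ij}P_j$ for an invertible $m\times m$ row-stochastic matrix $\mathcal A$. Define
$$\kappa=\max_{i,j}|(\mathcal A^{-1})_{ji}|.$$
Since $\sum_j\mathcal A_{ij}(\mathcal A^{-1})_{ji}=1$, we have $\kappa\ge1$. For $m=2$, one finds $1/(2\Delta)\le\kappa\le1/\Delta$. Nothing is assumed about $\mathbf P$.

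### 3.3. Background Theory

**Definition 3.1 (Classifier).** A **classifier** is a measurable map $h:\Gamma\to\Sigma$, where $h_k(\mathbf r)$ is the probability of assigning class $k$. Its **error** and **excess error** are
$$\mathcal E(h)=1-\sum_kq_k\int h_k\,dP_k,\qquad \mathcal X(h)=\mathcal E(h)-\inf_{h'}\mathcal E(h').$$

Let $p_k$ be the density of $P_k$ with respect to a common dominating measure. Then
$$\mathcal X(h)=\int\sum_kh_kd_k,\qquad d_k=\max_jq_jp_j-q_kp_k. \tag{3.1}$$

**Definition 3.2 (Learners).** A **supervised learner of size $n$** maps $n$ independent samples from each $P_j$ to a classifier. An **impure learner of size $s$** does the same with $s$ independent samples from each $Q_i$. Both are jointly measurable in the data and the test point. For a learner $\mathsf L$, we write $\mathcal E[\mathsf L]$ and $\mathcal X[\mathsf L]$ for expectations over its training data.

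Learners may be randomized. Because $\mathcal E$ is affine, the randomness can be averaged out.

For $m=2$, identify $h$ with its positive component. The *impure error* at *pseudoprevalence* $\delta$ is
$$\mathcal E_I(h;\delta)=(1-\delta)\int h\,dQ_l+\delta\int(1-h)\,dQ_h.$$

**Lemma 3.3 (Impure Error; cf. [1, 7]).** *Let $c_q=(\alpha_l+\alpha_h)(1-q)+(2-\alpha_l-\alpha_h)q\in(0,2]$ and*
$$\delta(q)=\frac{q(1-\alpha_l)+(1-q)\alpha_l}{c_q}.$$
*Then $\mathcal E_I(h;\delta(q))-(\Delta/c_q)\mathcal E(h)$ does not depend on $h$. Moreover, $\delta(1/2)=1/2$.*

*Proof.* On substituting the definitions of $Q_l$ and $Q_h$, the coefficients of $\int h\,dP$ and $\int h\,dN$ in $\mathcal E_I$ are $-q\Delta/c_q$ and $(1-q)\Delta/c_q$. The last claim follows from $c_{1/2}=1$. ∎

We also use three standard facts [8, 9].

- **(F1)** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
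- **(F2)** An average of $s$ independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-2st^2}$. Among $M$ such averages, the largest absolute deviation has expectation at most $\sqrt{\log(2M)/(2s)}$.
- **(F3)** The squared total variation distance between two product measures is at most half the sum of the $\chi^2$ divergences between their factors.

## 4. The Value of Impure Training Data

### 4.1. Matching a Supervised Learner

The following example shows why we cannot simply reproduce what a supervised learner does.

**Example 4.1.** Suppose that $N(D)=1/2$ for some set $D$, and that $P(D)$ is either $0$ or $10/n$. With $n$ pure positives, we can tell which by checking whether any falls in $D$. If both training populations contain a fixed fraction of negatives, then both place constant mass on $D$. Detecting the same change then takes order $n^2$ samples.

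Nevertheless, the *error* of any learner can be matched with far fewer samples.

**Theorem 4.2 (Error Matching).** *Let $\mathcal A$ be known, let $s\ge n\ge1$, and set $\Lambda=1+\log(s/n)$. For every supervised learner $\mathsf S$ of size $n$, there is an impure learner $\mathsf U$ of size $s$ such that, for all $\mathbf P$,*
$$\mathcal E[\mathsf U]\le\mathcal E[\mathsf S]+400\,m^7\kappa^2\,\frac{(n+\Lambda)\Lambda}{s}. \tag{4.1}$$

The proof is completed in Sec. 4.3. We begin by reducing all matrices $\mathcal A$ to a single form of label noise.

**Definition 4.3 (Tags).** A **label** is a random variable $Y\in\{0,1,\dots,m\}$, where $0$ denotes an auxiliary background class. Its **tag** $Z$ equals $Y$ if $Y\ge1$, and is uniform on $\{0,\dots,m\}$ if $Y=0$. Each tag is generated with fresh randomness.

For $k\ge1$, let $I_k(Z)=\mathbb I(Z=k)-\mathbb I(Z=0)$. Then
$$|I_k|\le1,\qquad \mathbb E[I_k(Z)\mid Y]=\mathbb I(Y=k). \tag{4.2}$$

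**Construction 4.4 (Tagged Samples).** Set $\pi=1/(2m^2\kappa)$ and $P_0=m^{-1}\sum_iQ_i$. Let $Y$ equal each $k\ge1$ with probability $\pi$, and $0$ otherwise. Draw $\mathbf r$ from $P_Y$, and let $Z$ be the tag of $Y$. We construct $s$ independent copies of $(\mathbf r,Z)$ from the impure data.

For any measurable $D$,
$$\Pr(\mathbf r\in D,Z=z)=\sum_i\theta_{zi}Q_i(D),\qquad \theta_{zi}=\pi(\mathcal A^{-1})_{zi}+\frac{1-m\pi}{m(m+1)},$$
where the first term of $\theta_{zi}$ is omitted for $z=0$. Since $m\pi\le1/4$ and $m(m+1)\le3m^2/2$, the second term is at least $1/(2m^2)=\pi\kappa$. Thus $\theta_{zi}\ge0$, and taking $D=\Gamma$ shows that these numbers sum to one. To generate a copy, draw $(z,i)$ from $\theta$ and attach the tag $z$ to an unused sample from $Q_i$. Q.E.F.

### 4.2. The Value of One Label

Give a decision $h\in\Sigma$ the reward $R(h,y)=q_yh_y$ for $y\ge1$, and $R(h,0)=0$. In Construction 4.4, the expected reward of a classifier is $\pi(1-\mathcal E)$. If a label has distribution $x$, the best expected reward is
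$$V(x)=\max_{k\ge1}q_kx_k.$$

Fix $0<a\le1$ and define two convex potentials,
$$\Psi(x)=\max_{h\in\Sigma}\sum_{k=1}^m\left(h_kq_kx_k+a\log h_k\right),\qquad \Phi(x)=\sum_{k=1}^mf(x_k),$$
where $f(t)=-(t/a)\log(1+a/t)-\log(1+t/a)$ and $f(0)=0$. Mixing an optimal vertex of $\Sigma$ with weight $a$ of the uniform vector shows that
$$V-a-am\log(m/a)\le\Psi\le V. \tag{4.3}$$
Direct calculation gives, on $(0,1]$,
$$f''(t)=\frac1{t(t+a)},\qquad -1-\log(1+1/a)\le f(t)\le0. \tag{4.4}$$

For an observation $O$, define the **gain**
$$G_\Psi(Y\mid O)=\mathbb E\,\Psi(\operatorname{law}(Y\mid O))-\Psi(\operatorname{law}(Y)),$$
and define $G_\Phi$ likewise. Both are nonnegative by Jensen's inequality.

**Lemma 4.5 (Reciprocity).** *Let $Y,Y'$ be labels with any joint distribution, and let $Z,Z'$ be their tags. Then*
$$G_\Psi(Y\mid Y')\le\frac{2m^2}{a}\,G_\Psi(Y\mid Z')+8m\,G_\Phi(Y'\mid Z).$$

*Proof.* Let $x=\operatorname{law}(Y)$, and let $h$ attain $\Psi(x)$. Then $h$ has positive entries, and $q_kx_k+a/h_k$ does not depend on $k$. Let $b$ index a largest entry of $h$. With $\omega(t)=t-1-\log t$, set
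$$\mathcal D(y)=\max_{h'\in\Sigma}\sum_k\left[(h'_k-h_k)q_k(y_k-x_k)-a\,\omega(h'_k/h_k)\right]\ge0.$$
The optimality condition for $h$ gives $\mathcal D(y)=\Psi(y)-\sum_k(h_kq_ky_k+a\log h_k)$. Hence, for every $O$,
$$G_\Psi(Y\mid O)=\mathbb E\,\mathcal D(\operatorname{law}(Y\mid O)). \tag{4.5}$$

Write $G=G_\Psi(Y\mid Z')$, $x'_j=\Pr(Y'=j)$, and $y^j=\operatorname{law}(Y\mid Y'=j)$. Values of $j$ with $x'_j=0$ may be ignored. For $j,k\ge1$ with $k\ne b$, let
$$w_{kj}=\operatorname{Cov}\big(q_k\mathbb I(Y=k)-q_b\mathbb I(Y=b),\ \mathbb I(Y'=j)\big).$$
We bound all three gains in terms of these covariances.

*The gain from $Z'$.* For $|\tau|\le1/2$, use $h'=h+\tau h_kI_j(Z')(e_k-e_b)$ in the definition of $\mathcal D$. This lies in $\Sigma$ because $h_k\le h_b$. Since $\omega(1+t)\le t^2$ for $|t|\le1/2$, Eqs. (4.2) and (4.5) give
$$G\ge\tau h_kw_{kj}-2a\tau^2. \tag{4.6}$$

*The gain from $Z$.* Let $\xi=\Pr(Y'=j\mid Z)$ and $G_j=\mathbb Ef(\xi)-f(x'_j)$, so that $\sum_{j\ge1}G_j=G_\Phi(Y'\mid Z)$. By Eq. (4.2), $w_{kj}$ is the covariance of $\xi$ with $q_kI_k(Z)-q_bI_b(Z)$. The latter is at most $1$ in absolute value, so
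$$|w_{kj}|\le\mathbb E|\xi-x'_j|=2\,\mathbb E(x'_j-\xi)_+.$$
Because $f''$ is positive and decreasing, Taylor's formula yields
$$G_j\ge\frac{f''(x'_j)}2\,\mathbb E(x'_j-\xi)_+^2\ge\frac{w_{kj}^2}{8x'_j(x'_j+a)}. \tag{4.7}$$

*The gain from $Y'$.* For $j\ge1$, the linear term in $\mathcal D(y^j)$ equals $\sum_{k\ne b}(h'_k-h_k)w_{kj}/x'_j$. The inequality $\omega(t)\ge(t-1)^2/(2\max\{1,t\})$ implies $\omega(h'_k/h_k)\ge(h'_k-h_k)^2/(2h_k)$. Drop the penalty for $k=b$, and maximize separately over each difference $h'_k-h_k\in[-1,1]$. This gives
$$x'_j\,\mathcal D(y^j)\le\sum_{k\ne b}c_{kj},\qquad c_{kj}=\min\left\{|w_{kj}|,\ \frac{h_kw_{kj}^2}{2ax'_j}\right\}. \tag{4.8}$$

*Comparison.* We claim that
$$c_{kj}\le2G/a+8G_j. \tag{4.9}$$
If $h_k|w_{kj}|\ge2a$, then Eq. (4.6) with $\tau=\pm1/2$ gives $G\ge a/2$. The claim follows because $c_{kj}\le1$.

Otherwise, take $\tau=h_kw_{kj}/(4a)$ to obtain $G\ge h_k^2w_{kj}^2/(8a)$. Observe that
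$$\frac{h_k}{ax'_j}\le\frac{h_k^2}{2a^2}+\frac2{x'_j(x'_j+a)}.$$
For $x'_j\ge a$ this follows from the arithmetic-geometric mean inequality, and for $x'_j<a$ it follows from $h_k\le1$. Multiplying by $w_{kj}^2/2$ and using Eq. (4.7) proves Eq. (4.9).

It remains to treat $j=0$. The event $Z'=0$ has probability $x'_0/(m+1)$, and conditional on it, $Y$ has law $y^0$. Thus $x'_0\mathcal D(y^0)\le(m+1)G$ by Eq. (4.5). Summing over $j$ gives
$$G_\Psi(Y\mid Y')\le\left[\frac{2m(m-1)}a+m+1\right]G+8(m-1)\,G_\Phi(Y'\mid Z).$$
The lemma follows since $m+1\le2m/a$. ∎

**Key Remark.** The last term in Lemma 4.5 reverses the roles of the two samples. It accounts for rare labels such as those in Example 4.1. Because $\Phi$ has only logarithmic range, the total contribution of this term stays small as tags accumulate.

### 4.3. The Value of Many Labels

We next compare a small fraction of true labels with a complete set of tags. The subscript $-i$ means that index $i$ is omitted.

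**Proposition 4.6 (Labels Versus Tags).** *Let $Y_0,\dots,Y_s$ be labels with any joint distribution and with tags $Z_0,\dots,Z_s$. Independently of these, let $J$ contain each index independently with probability $u$, where $0<u\le1/(4m^2)$. Then*
$$\frac1{s+1}\sum_i\mathbb E\,V(\operatorname{law}(Y_i\mid Z_{-i}))\ \ge\ \frac1{s+1}\sum_i\mathbb E\,V(\operatorname{law}(Y_i\mid J,Y_{J\setminus\{i\}}))-\epsilon_u,$$
*where $\epsilon_u=12m^3u\log(1/u)$.*

*Proof.* Take $a=4m^2u$. For $t,v\ge0$ with $t+v\le1$, treat the indices independently. At each one, reveal the tag with probability $t$, the label with probability $v$, and nothing otherwise. Let $O_i$ record the choice and the revealed value. Define
$$F(t,v)=\frac1{s+1}\sum_i\mathbb E\,\Psi(\operatorname{law}(Y_i\mid O_{-i})),$$
and define $H(t,v)$ in the same way with $\Phi$.

If each index is given its own pair of probabilities, these functions are affine in each pair. Differentiating one index at a time gives
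$$
\begin{aligned}
(s+1)\,\partial_vF&=\sum_{i\ne i'}\mathbb E\,G_\Psi(Y_i\mid Y_{i'}),\\
(s+1)\,\partial_tF&=\sum_{i\ne i'}\mathbb E\,G_\Psi(Y_i\mid Z_{i'}),\\
(s+1)\,\partial_tH&=\sum_{i\ne i'}\mathbb E\,G_\Phi(Y_{i'}\mid Z_i).
\end{aligned}
$$
The sums run over ordered pairs, and each gain is computed conditionally on the observations outside $\{i,i'\}$. This conditioning does not affect how $Z_i$ and $Z_{i'}$ arise from their labels. Lemma 4.5 therefore yields
$$\partial_vF\le\frac1{2u}\,\partial_tF+8m\,\partial_tH.$$

For $t\in[0,1/2]$, integrate along the path $v\mapsto(t+(u-v)/(2u),\,v)$, $0\le v\le u$, which stays in the domain. We find
$$F(t,u)-F(t+\tfrac12,0)\le8m\int_0^u\partial_tH\Big(t+\frac{u-v}{2u},\,v\Big)\,dv.$$
Since $\partial_tF\ge0$, the left side is at least $F(0,u)-F(1,0)$. Now average over $t\in[0,1/2]$. The integral in $t$ of $\partial_tH$ is a difference of two values of $H$, so Eq. (4.4) gives
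$$F(0,u)-F(1,0)\le16m^2u\,[1+\log(1+1/a)]\le16m^2u\log(1/u).$$
By Eq. (4.3), replacing $\Psi$ by $V$ costs at most $a+am\log(m/a)\le4m^3u\log(1/u)$. Finally, $16m^2+4m^3\le12m^3$. ∎

*Proof of Theorem 4.2.* Set $u=8(n+\Lambda)/(\pi s)$. If $u>1/(4m^2)$, the added term in Eq. (4.1) exceeds $1$, and there is nothing to prove. Assume otherwise.

Fix measurements $\underline{\mathbf r}=(\mathbf r_0,\dots,\mathbf r_s)$. Given a label vector $y$, a set $J$, and an index $i$, train $\mathsf S$ on the first $n$ points of each class $1,\dots,m$ in $J\setminus\{i\}$, and evaluate it at $\mathbf r_i$. If some class has too few points, use the uniform decision. Let $W_{\mathsf S}(\underline{\mathbf r},y)$ be the reward against $y_i$, averaged over a uniform $i$ and over $J$ as in Proposition 4.6.

A *strategy* $\sigma$ is a collection of maps $\sigma_i:\{0,\dots,m\}^s\to\Sigma$. Its reward is
$$W(\sigma,y)=\frac1{s+1}\sum_i\mathbb E\,R(\sigma_i(Z_{-i}),y_i),$$
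where the $Z_i$ are tags of $y$. The strategies form a compact polytope, and $W$ is linear in $\sigma$.

Consider any distribution on $y$. The best strategy attains the left side of Proposition 4.6. The supervised decision at $i$ depends on $y$ only through $y_{J\setminus\{i\}}$, so the mean of $W_{\mathsf S}$ is at most the average on the right side. By von Neumann's minimax theorem, a single strategy satisfies
$$W(\sigma,y)\ge W_{\mathsf S}(\underline{\mathbf r},y)-\epsilon_u\qquad\text{for every }y. \tag{4.10}$$
Let $\sigma^{\underline{\mathbf r}}$ be the solution of least Euclidean norm. It is a Borel function of the finitely many right-hand sides, and hence is measurable in $\underline{\mathbf r}$.

The learner $\mathsf U$ first forms $s$ tagged samples by Construction 4.4. Given a test measurement, it inserts that point at a uniformly random position $i$ to obtain $\underline{\mathbf r}$. It then returns $\sigma_i^{\underline{\mathbf r}}(Z_{-i})$.

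To evaluate $\mathsf U$, draw the test point and its label as in Construction 4.4. The $s+1$ labeled points are then independent and identically distributed, and the tags are independent of the measurements given the labels. Hence
$$\pi(1-\mathcal E[\mathsf U])=\mathbb E\,W(\sigma^{\underline{\mathbf r}},Y)\ge\mathbb E\,W_{\mathsf S}(\underline{\mathbf r},Y)-\epsilon_u.$$

The number of points of a given class in $J\setminus\{i\}$ is binomial with mean $8(n+\Lambda)$. By (F1), some class has fewer than $n$ points with probability at most $me^{-\Lambda}\le mn/s$. Outside this event, $\mathsf S$ receives independent pure samples that are also independent of $(\mathbf r_i,Y_i)$. Thus
$$\mathbb E\,W_{\mathsf S}\ge\pi(1-\mathcal E[\mathsf S]-mn/s).$$
Since $\log(1/u)\le\Lambda$, we conclude that
$$\mathcal E[\mathsf U]-\mathcal E[\mathsf S]\le\frac{mn}s+\frac{\epsilon_u}\pi\le\frac{mn}s+384\,m^7\kappa^2\frac{(n+\Lambda)\Lambda}s.\qquad∎$$

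### 4.4. Imitating a Supervised Learner

Once $s$ is much larger than $n^2$, the obstacle in Example 4.1 disappears. We can then estimate the supervised decisions directly.

**Proposition 4.7 (Imitation).** *Let $\mathcal A$ be known, and set $s_0=\lceil128m^6\kappa^2n^2\rceil$. For every supervised learner $\mathsf S$ of size $n$, there is an impure learner $\mathsf U$ of size $s$ such that, for all $\mathbf P$,*
$$\mathcal X[\mathsf U]\le2m\,\mathcal X[\mathsf S]+m\,e^{-\lfloor s/s_0\rfloor/8}.$$

*Proof.* We may assume $s\ge s_0$. Fix a test point $\mathbf r$ and a class $k$. Let $\varphi:\Gamma^{mn}\to[0,1]$ be the probability that $\mathsf S$ assigns $k$ to $\mathbf r$, as a function of its training data. Let $\bar h_k(\mathbf r)$ be its mean under pure sampling.

Take samples $\mathbf r_{i,t}\sim Q_i$ for $t\le s_0$. The signed measure
$$\xi_t^j(D)=\sum_i(\mathcal A^{-1})_{ji}\,\mathbb I(\mathbf r_{i,t}\in D)$$
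has mean $P_j$ and total absolute mass at most $m\kappa$. Let $j(c)$ be the class of the $c$th argument of $\varphi$. For an injection $\iota:\{1,\dots,mn\}\to\{1,\dots,s_0\}$, let $\varphi_\iota$ be the integral of $\varphi$ against $\bigotimes_c\xi_{\iota(c)}^{j(c)}$. Each $\varphi_\iota$ has mean $\bar h_k(\mathbf r)$. Let $U$ be their average.

Suppose the images of $\iota$ and $\iota'$ share $o$ indices. Given the data at these indices, $\varphi_\iota$ and $\varphi_{\iota'}$ are independent, with conditional means at most $(m\kappa)^o$ in absolute value. Their covariance is therefore at most $(m\kappa)^{2o}$, and it vanishes if $o=0$. Two independent uniform injections share at least $o$ indices with probability at most $\binom{mn}{o}(mn/s_0)^o$. Thus
$$\operatorname{Var}U\le\exp(m^4\kappa^2n^2/s_0)-1\le\frac1{64m^2}.$$

By Chebyshev's inequality, $U$ is within $1/(4m)$ of $\bar h_k(\mathbf r)$ with probability at least $3/4$. Take the median over $\lfloor s/s_0\rfloor$ disjoint blocks of data, and let $\mathsf U$ select the class $\hat k$ with the largest median.

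By (F2), all $m$ medians have this accuracy except with probability $me^{-\lfloor s/s_0\rfloor/8}$. When they do, $\bar h_{\hat k}(\mathbf r)\ge1/(2m)$, so $d_{\hat k}\le2m\sum_k\bar h_kd_k$ at $\mathbf r$. Integrate using Eq. (3.1) and $\int\max_kd_k\le1$. ∎

### 4.5. Unknown Prevalence of the Training Data

We now take $m=2$ and assume only that we know which population has the higher prevalence. The prevalences themselves need not be identifiable.

**Theorem 4.8 (Error Matching with Unknown Prevalence).** *Let $s\ge n\ge1$ and $\hat\delta\in[0,1]$. For every supervised learner $\mathsf S$ of size $n$, there is an impure learner $\mathsf U$ of size $2s$, not depending on $\alpha_l$ or $\alpha_h$, such that for all $P$, $N$, and $\alpha_l<\alpha_h$,*
$$\mathcal E[\mathsf U]\le\mathcal E[\mathsf S]+C\left[\frac{(n+\Lambda)\Lambda}{s\Delta^2}+\sqrt{\frac{\log(2s)}{s\Delta^2}}\right]+\frac{4|\hat\delta-\delta(q)|}{\Delta}.$$
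*Here $C$ is an absolute constant. For $q=\hat\delta=1/2$, the last term vanishes.*

*Proof.* For each pair $\alpha_l'<\alpha_h'$ in $\{0,1/s,\dots,1\}$, run the corresponding learner of Theorem 4.2 on the first half of the data. Return the candidate that minimizes the empirical version of $\mathcal E_I(\cdot\,;\hat\delta)$ on the second half.

To see that some candidate is good, round $\alpha_l$ down and $\alpha_h$ up to the grid. Let $\Delta'=\alpha'_h-\alpha'_l\in[\Delta,\Delta+2/s]$, and set
$$x_n=\alpha_l-\frac{\Delta\alpha_l'}{\Delta'},\qquad x_p=\alpha_h+\frac{\Delta(1-\alpha_h')}{\Delta'}.$$
Both lie in $[0,1]$, and both $x_n$ and $1-x_p$ are at most $\eta=3/(s\Delta)$. Hence
$$N'=x_nP+(1-x_n)N,\qquad P'=x_pP+(1-x_p)N$$
are probability measures within total variation distance $\eta$ of $N$ and $P$, respectively.

Since $x_p-x_n=\Delta/\Delta'$, we have exactly $Q_j=\alpha'_jP'+(1-\alpha'_j)N'$. Theorem 4.2 therefore applies to this candidate under $(P',N')$, with $\kappa\le1/\Delta$. Passing back to $(P,N)$ changes its expected error by at most $\eta$, and that of $\mathsf S$ by at most $(2n+1)\eta$. Both changes are absorbed in the first bracketed term.

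There are at most $(s+1)^2$ candidates, and $|\mathcal E_I(h;\hat\delta)-\mathcal E_I(h;\delta(q))|\le|\hat\delta-\delta(q)|$ for every $h$. By (F2), the selected candidate exceeds the best one in $\mathcal E_I(\cdot\,;\delta(q))$ by at most
$$2|\hat\delta-\delta(q)|+2\sqrt{\log(2(s+1)^2)/(2s)}$$
in expectation. Lemma 3.3 converts this to a bound on $\mathcal E$ at the cost of a factor $c_q/\Delta\le2/\Delta$. ∎

**Remark.** For $q\ne1/2$, the number $\hat\delta$ may be estimated from separate data, for example by the boundary-jumping method of Ref. [1]. Its error enters the bound without being multiplied by $n$.

### 4.6. Lower Bounds

Throughout this subsection, $m=2$ and $q=1/2$. A *cell* is a bounded interval, identified with the uniform probability measure on it. Distinct cells are disjoint.

**Construction 4.9 (Rare Markers).** Let $0\le\alpha_l<\alpha_h\le3/4$, $0<g\le\rho\le1/2$, and $k\in\mathbb N$. We construct $2^k$ pairs $(P,N)$ and a supervised learner $\mathsf S$ such that
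$$\mathcal X[\mathsf S]\le\frac g{16}\,e^{-n\rho/(16k)}\quad\text{on every pair}, \tag{4.11}$$
whereas every impure learner $\mathsf U$ satisfies
$$\mathcal X[\mathsf U]\ge\frac g{32}\quad\text{on some pair, provided } s\Delta^2\rho^2\le\frac k{32}. \tag{4.12}$$

Take marker cells $M_i^\pm$ and target cells $T_i^\pm$ for $i\le k$, together with two cells $O_p$ and $O_n$. Let $N^\circ$ put mass $1/(8k)$ on each marker and target, and the remainder on $O_n$. Let $P^\circ$ put mass $(1-\alpha_l)\rho/(8k)$ on each marker, $1/(8k)$ on each target, and the remainder on $O_p$. For $\sigma\in\{\pm1\}^k$, define
$$\nu=\frac1{8k}\sum_i\sigma_i\left[\rho(M_i^+-M_i^-)+g(T_i^+-T_i^-)\right],$$
$$P=P^\circ+(1-\alpha_l)\nu,\qquad N=N^\circ-\alpha_l\nu.$$
These are probability measures with partially disjoint supports.

An optimal classifier is positive exactly on $O_p$ and the cells $T_i^{\sigma_i}$. Let $\theta_i\in[-1,1]$ be the mean of $h$ on $T_i^+$ minus its mean on $T_i^-$. By Eq. (3.1), this pair of targets contributes $g(1-\sigma_i\theta_i)/(16k)$ to $\mathcal X(h)$.

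Observe that $P(M_i^{-\sigma_i})=0$ and $P(M_i^{\sigma_i})\ge\rho/(16k)$. One pure positive in either marker thus reveals $\sigma_i$. Let $\mathsf S$ use the revealed signs, flip a fair coin on the remaining targets, and act optimally elsewhere. This proves Eq. (4.11).

In contrast, $Q_l$ does not depend on $\sigma$, and $Q_h$ depends on it only through $\Delta\nu$. Flipping $\sigma_i$ changes $Q_h$ by at most $\Delta\rho/(4k)$ on each of four cells. Each of these has $Q_h$-mass at least $1/(64k)$, so the $\chi^2$ divergence is at most $16\Delta^2\rho^2/k$. Under the condition in Eq. (4.12), (F3) shows that the two data distributions are within total variation distance $1/2$. For uniform $\sigma$, it follows that $\mathbb E[\sigma_i\theta_i]\le1/2$. Summing over $i$ proves Eq. (4.12). Q.E.F.

**Corollary 4.10 (The Order $n/s$ Is Necessary).** *Let $\alpha_h\le3/4$ and $n\le s\Delta^2\le2^{-15}n^2$. There is a supervised learner $\mathsf S$ of size $n$ such that every impure learner $\mathsf U$ of size $s$ satisfies, for some $(P,N)$,*
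$$\mathcal E[\mathsf U]\ge\mathcal E[\mathsf S]+2^{-17}\frac n{s\Delta^2}.$$

*Proof.* Take $k=\lfloor2^{-15}n^2/(s\Delta^2)\rfloor$ and $g=\rho=32k/n$. Then $\rho\le1/2$, the condition in Eq. (4.12) holds, and $\rho\ge2^{-11}n/(s\Delta^2)$. The errors differ by at least $\rho(1/32-e^{-2}/16)\ge\rho/64$. ∎

In this range, Theorem 4.2 is therefore sharp up to logarithms in $n$, $s$, and $\Delta$. The next construction shows that the square-root term in Theorem 4.8 is also needed.

**Construction 4.11 (Hidden Prevalence).** Let $0<\Delta\le1/2$ and $0<g\le1$. On four cells, define
$$P_\pm=\tfrac12O_p+\tfrac{1\pm g}4T^++\tfrac{1\mp g}4T^-,\qquad N_\pm=\tfrac12O_n+\tfrac{1\mp g}4T^++\tfrac{1\pm g}4T^-.$$
Consider two scenarios:

1. $(P,N)=(P_+,N_+)$, with prevalences $\frac12\pm\frac\Delta2$.
2. $(P,N)=(\frac34P_-+\frac14N_-,\ \frac14P_-+\frac34N_-)$, with prevalences $\frac12\pm\Delta$.

Let $\theta$ be the mean of $h$ on $T^+$ minus its mean on $T^-$. The targets contribute $g(1-\theta)/4$ to the excess error in the first scenario and $g(1+\theta)/8$ in the second. The optimal decisions on $O_p$ and $O_n$ are the same in both.

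A pure positive falls in $O_n$ with probability $0$ in the first scenario and $1/8$ in the second. A supervised learner that checks for this event has excess error at most $(g/4)(7/8)^n$, without knowing $g$.

The impure populations of the two scenarios agree on $O_p$ and $O_n$. On each target they differ by $\Delta g/2$ and have mass at least $1/8$. By (F3), the two data distributions are within total variation distance $2g\Delta\sqrt s$. For $g=\min\{1,1/(4\Delta\sqrt s)\}$, the two values of $\mathbb E\theta$ therefore differ by at most $1$. Any impure learner that is not told the prevalences thus has excess error at least $g/16$ in one scenario. Q.E.F.

### 4.7. Rates of Convergence Revisited

A **model** is any set $\mathcal M$ of tuples $\mathbf P$. Define the minimax excess errors
$$\mathcal R_{\rm pure}(n)=\inf_{\mathsf S}\sup_{\mathcal M}\mathcal X[\mathsf S],\qquad \mathcal R_{\mathcal A}(s)=\inf_{\mathsf U}\sup_{\mathcal M}\mathcal X[\mathsf U].$$
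For $m=2$, $q=1/2$, and a fixed $\Delta_0\in(0,1/2]$, define $\mathcal R_{\rm unk}(s)$ like $\mathcal R_{\mathcal A}(s)$, with the supremum also running over all prevalences satisfying $\Delta\ge\Delta_0$.

**Theorem 4.12 (Exchange Law).** *Let $\gamma>0$, and set*
$$\gamma^\star=\max\left\{\frac\gamma{1+\gamma},\frac\gamma2\right\},\qquad \gamma^\dagger=\min\left\{\frac\gamma{1+\gamma},\frac12\right\}.$$
*For every model with $\mathcal R_{\rm pure}(n)=\mathcal O(n^{-\gamma})$, the following hold as $s\to\infty$.*

*(a) For all $m$, $q$, and invertible $\mathcal A$, we have $\mathcal R_{\mathcal A}(s)=\mathcal O\big(s^{-\gamma^\star}(\log s)^{\max\{1,\gamma/2\}}\big)$.*

*(b) For $m=2$ and $q=1/2$, we have $\mathcal R_{\rm unk}(s)=\mathcal O\big(s^{-\gamma^\dagger}\log s\big)$.*

*Neither exponent can be improved for any $\gamma$. Specifically, let $m=2$ and $q=1/2$.*

*(c) For any $0\le\alpha_l<\alpha_h\le3/4$, some model has $\mathcal R_{\rm pure}(n)=\mathcal O(n^{-\gamma})$ and $\mathcal R_{\mathcal A}(s)\ge cs^{-\gamma^\star}$ for a constant $c>0$.*

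*(d) Some model has $\mathcal R_{\rm pure}(n)=\mathcal O(n^{-\gamma})$ and $\mathcal R_{\rm unk}(s)\ge cs^{-\gamma^\dagger}$ for a constant $c>0$.*

*Proof.* For (a) with $\gamma\le1$, apply Theorem 4.2 with $n=\lfloor s^{1/(1+\gamma)}\rfloor$. For $\gamma>1$, apply Proposition 4.7 with $n=\lfloor c'\sqrt{s/\log s}\rfloor$, where $c'$ is small enough that the exponential term is $\mathcal O(s^{-\gamma/2})$. For (b), apply Theorem 4.8 with $n=\lfloor s^{1/(1+\gamma)}\rfloor$. Its factor of two in sample size affects only the constant.

For (c), take the union over $\ell\ge1$ of the families in Construction 4.9 with $\rho=2^{-\ell}$. Place the $\ell$th family in $[\ell,\ell+1)$, so that any sample reveals $\ell$.

- If $\gamma\le1$, let $g=\rho$ and $k=\lceil\rho^{1-1/\gamma}\rceil$. By Eq. (4.11), $\mathcal R_{\rm pure}(n)\le\sup_\rho\rho\exp(-n\rho^{1/\gamma}/32)=\mathcal O(n^{-\gamma})$. Equation (4.12) applies whenever $\rho\le(32s\Delta^2)^{-\gamma/(1+\gamma)}$.
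- If $\gamma>1$, let $g=\rho^\gamma$ and $k=1$. Then $\mathcal R_{\rm pure}(n)\le\sup_\rho\rho^\gamma e^{-n\rho/16}=\mathcal O(n^{-\gamma})$. Equation (4.12) applies whenever $\rho\le(32s\Delta^2)^{-1/2}$.

In each case, the largest admissible $\rho$ gives the lower bound.

For (d) with $\gamma\le1$, use (c) with $\alpha_l=0$ and $\alpha_h=1/2$. For $\gamma>1$, take all pairs in Construction 4.11 with $\Delta=\Delta_0$ and $0<g\le1$. This model has $\mathcal R_{\rm pure}(n)\le(7/8)^n$ and $\mathcal R_{\rm unk}(s)\ge cs^{-1/2}$. ∎

## 5. Discussion

### 5.1. Interpretation of the Exchange Law

Theorems 4.2 and 4.8 give a finite-sample form of the thesis of Ref. [1]. Whatever structure a supervised method exploits, linearly independent populations can deliver nearly the same accuracy, and the structure need not be identified.

The two kinds of data are not interchangeable, however. A supervised rate $n^{-1/2}$ can fall to $s^{-1/3}$, and $n^{-1}$ can fall to $s^{-1/2}$. In Construction 4.9 the loss comes from regions that one class never visits. Such regions are also what makes prevalence identifiable in Ref. [1]. For equally weighted binary classes, knowing the prevalences improves the worst-case exponent only when $\gamma>1$.

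### 5.2. Connection to Previous Work

Linearly independent populations are also known as mutual contamination models [10, 11]. Recent work addresses their multiclass geometry [12] and the estimation of the corresponding noise matrix [13]. Those works concern recovery of the classes or of the matrix, whereas we compare learners. In the $n^{-1/2}$ setting of Ref. [2], invertible corruption affects only constants. Theorem 4.12 shows that this does not extend to arbitrary models, and it identifies the largest possible loss.

Several of our tools are borrowed:

- Prediction through a leave-one-out game on the observed points follows Haussler, Littlestone, and Warmuth [14].
- Differentiating with respect to the probability of revealing a coordinate is standard for area theorems in coding [15] and for Montanari's decoupling argument [16].
- Combining minimax duality with convex potentials of a posterior is in the spirit of Lattimore and Szepesvári [17]. The function $\Psi$ is the usual logarithmic-barrier smoothing of a maximum.
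- Proposition 4.7 applies unbiased noise correction [3] inside a U-statistic [18].
- The lower bounds use the methods of Assouad and Le Cam [9].

The main new ingredient is Lemma 4.5, together with its integrated form, Proposition 4.6.

### 5.3. Limitations and Open Questions

Our results concern sample size rather than computation. The learner in Theorem 4.2 solves a system of exponentially many linear inequalities. We have not optimized the factor $m^7$, and we do not know whether the logarithms are needed. Corollary 4.10 establishes sharpness of the additive bound only in the stated range.

The exchange law describes the worst case, and particular models may lose nothing in their exponent. It would be useful to characterize those models. Finally, our treatment of unknown prevalence is binary. With more classes, one must also decide how the latent classes are to be identified and named.
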